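# A MUTUAL INFORMATION PROOF OF THE DEPENDENCE COST IN MASKED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion step that draws its tokens independently loses the dependence among them. A recent theorem identifies the least possible loss as an average of conditional total correlations, for every finite target and every standard Borel mask space. Its proof projects the reverse transition onto product laws and then compares the transition with its projection on each reveal pattern. We give a proof that needs neither step. Given the clean sequence, the transition is already a product, so its divergence from any product kernel is a sum over coordinates. Averaging over the clean sequence adds only mutual informations, and these equal the entropies of the revealed tokens. One identity then gives the minimum, the unique minimizer, and the excess error of every other kernel. We also give short derivations of the output law and the optimal error rates for correlated pairs.

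## 1 INTRODUCTION

Masked diffusion models start from a fully masked sequence and fill in several positions per model evaluation (Austin et al., 2021; Sahoo et al., 2024). Positions filled in the same step are sampled independently, which causes an error even when the predictor is perfect. The main theorem of *Dependence Cost of Independent Updates in Masked Diffusion* (Anonymous, 2026, Theorem 1) determines this error. The smallest relative entropy from a reverse transition to a product kernel is the expected total correlation of the new tokens given the visible ones.

The closest earlier result is the decomposition of Lavenant & Zanella (2025) into learning and factorization errors. Their sampler and reference process use the same reveal rule and carry no mask values, so the rule cancels from a likelihood ratio. The theorem of Anonymous (2026) minimizes over all measurable product kernels. These may change the reveal probabilities, change the mask laws, and read continuous mask values. Its proof handles this generality in three stages. A projection lemma on standard Borel spaces identifies the best kernel. A second lemma splits the divergence over observable branches. Finally, both laws are computed on each branch and their common factors are canceled.

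In this paper, we replace these stages by conditioning on the clean sequence, as one does in deriving the diffusion training loss (Sohl-Dickstein et al., 2015). The step becomes a memoryless erasure channel, to which a classical mutual information calculation applies (Cover & Thomas, 2006; Polyanskiy & Wu, 2025). The theorems are due to Anonymous (2026) and the information identities are standard. Our contributions are the following proofs.

(i) We prove the exact conditional error formula at full strength, including attainment and uniqueness. The proof uses Bayes' rule and additivity of relative entropy between two product laws. It never computes the reverse transition or its law on a branch.

(ii) For correlated pairs, we obtain the output law by adding the defects of the individual steps, without introducing reveal times. One integral then gives the optimal schedule and both output error bounds, with a smaller upper constant.

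## 2 Preliminaries

**The Masking Channel.** We keep the setting of Anonymous (2026). The clean sequence $X\sim p$ takes values in a finite product $\prod_{i=1}^L\mathcal X_i$. The mask space $\mathcal M$ is standard Borel and disjoint from each $\mathcal X_i$. The state $Z_t$ shows $X_i$ at position $i$ with probability $\alpha_t$ and shows a mask otherwise. These choices and the mask values are independent across positions and independent of $X$.

Let $0\le\alpha_t<\alpha_s\le1$, $\Delta=\alpha_s-\alpha_t$, and $\beta=\Delta/(1-\alpha_t)$. A reverse step copies the visible tokens. Each masked position is independently revealed with probability $\beta$, and otherwise receives a mask from a kernel $\kappa^i$ on $\mathcal M$. Thus, given $X=x$ and $Z_t=z$, the next state $Z_s$ has law

$$
K_x=\bigotimes_{i=1}^L K^i_{x_i},\qquad
K^i_{x_i}=\begin{cases}\delta_{z^i}, & z^i\in\mathcal X_i,\\[2pt] \beta\,\delta_{x_i}+(1-\beta)\,\kappa^i(\cdot\mid z^i), & z^i\in\mathcal M.\end{cases}\tag{1}
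$$

Let $S$ be the set of positions visible in $Z_t$, and let $D$ be the set of positions that become visible in $Z_s$. The pair $(S,D)$ is independent of $X$. Positions fall independently in $S$, in $D$, or in neither, with probabilities $\alpha_t$, $\Delta$, and $1-\alpha_s$.

**Error and Dependence Measures.** Write $P_t$ for the law of $Z_t$. Write $P_{s|t}(\cdot\mid z)$ for the law of $Z_s$ given $Z_t=z$, and $\mu_i(\cdot\mid z)$ for its $i$th marginal. A product kernel has the form $R(\cdot\mid z)=\bigotimes_i r_i(\cdot\mid z)$, where each factor may depend measurably on all of $z$. Define

$$
\mathcal E(R)=\mathbb E\,D_{\mathrm{KL}}\big(P_{s|t}(\cdot\mid Z_t)\,\|\,R(\cdot\mid Z_t)\big),\qquad \Phi^p_{s,t}=\inf_R\mathcal E(R).
$$

Logarithms are natural, and divergences may be infinite. For fixed disjoint sets $S,D\subseteq[L]$, the conditional total correlation (Watanabe, 1960) is

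$$
\mathrm{TC}(X_D\mid X_S)=\sum_{i\in D}H(X_i\mid X_S)-H(X_D\mid X_S).
$$

**Two Elementary Identities.** First, relative entropy between product laws is additive:

$$
D_{\mathrm{KL}}\Big(\bigotimes_i a_i\,\Big\|\,\bigotimes_i r_i\Big)=\sum_iD_{\mathrm{KL}}(a_i\|r_i).\tag{2}
$$

If some $a_i\not\ll r_i$, both sides are infinite. Otherwise the densities multiply.

Second, let $U$ have a finitely supported law $\pi$. Let $V$ have conditional laws $K_u$ and marginal law $\mu$, and put $I(U;V)=H(U)-H(U\mid V)$. For every probability law $r$, the compensation identity (Topsøe, 1967) states that

$$
\mathbb E\,D_{\mathrm{KL}}(K_U\|r)=I(U;V)+D_{\mathrm{KL}}(\mu\|r).\tag{3}
$$

If $\mu\not\ll r$, then $K_u\not\ll r$ for some $u$ with $\pi(u)>0$, and both sides are infinite. Otherwise Bayes' rule gives $\frac{dK_u}{dr}(v)=\frac{\pi(u\mid v)}{\pi(u)}\frac{d\mu}{dr}(v)$, and we take the expected logarithm at $(U,V)$. The logarithm of the first factor is integrable because $H(U)$ and $H(U\mid V)$ are finite.

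## 3 Deriving the Dependence Cost

This section proves the main theorem (Section 3.1) and applies it along a sampling trajectory (Section 3.2).

### 3.1 Conditioning on the Clean Sequence

We evaluate the error of an arbitrary product kernel and read off the minimum.

**Theorem 1** (Error of a product update; Anonymous, 2026)**.** *For every finite target $p$ and every measurable product kernel $R$,*

$$
\mathcal E(R)=\mathbb E_{S,D}\big[\mathrm{TC}(X_D\mid X_S)\big]+\sum_{i=1}^L\mathbb E\,D_{\mathrm{KL}}\big(\mu_i(\cdot\mid Z_t)\,\|\,r_i(\cdot\mid Z_t)\big).\tag{4}
$$

*Consequently, with $0^0=1$,*

$$
\Phi^p_{s,t}=\mathbb E_{S,D}\big[\mathrm{TC}(X_D\mid X_S)\big]
=\sum_{\substack{S,D\subseteq[L]\\ S\cap D=\varnothing}}\alpha_t^{|S|}\Delta^{|D|}(1-\alpha_s)^{L-|S|-|D|}\,\mathrm{TC}(X_D\mid X_S).\tag{5}
$$

*The infimum is attained exactly when $r_i=\mu_i$ holds $P_t$ almost surely for every $i$.*

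*Proof.* Condition on $Z_t=z$. This fixes $S$, and $X$ has law $p(\cdot\mid X_S=z_S)$ because masking is independent of the data. Write $Y=Z_s$, let $\mu$ be its law, and put $r=R(\cdot\mid z)$. For $A\subseteq[L]$, let $h(A)=H(X_A\mid X_S=z_S)$.

Both $K_x$ and $r$ are products. Applying equation 3 to $(X,Y)$, then equation 2, and then equation 3 to each $(X_i,Y_i)$ gives

$$
I(X;Y)+D_{\mathrm{KL}}(\mu\|r)
=\mathbb E\,D_{\mathrm{KL}}(K_X\|r)
=\sum_i\mathbb E\,D_{\mathrm{KL}}(K^i_{X_i}\|r_i)
=\sum_i\big[I(X_i;Y_i)+D_{\mathrm{KL}}(\mu_i\|r_i)\big].\tag{6}
$$

Masks are distinct from tokens, so observing $Y_A$ is the same as observing $W=(A\cap D,\,Y_{A\setminus D})$ together with $X_{A\cap D}$. By equation 1, $W$ is independent of $X$. Hence $H(X_A\mid Y_A)=\mathbb E[h(A)-h(A\cap D)]$, that is,

$$
I(X_A;Y_A)=\mathbb E\,h(A\cap D).\tag{7}
$$

Insert equation 7 into equation 6 with $A=[L]$ and $A=\{i\}$. The mutual informations are finite, so we may rearrange:

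$$
D_{\mathrm{KL}}(\mu\|r)=\mathbb E\Big[\sum_{i\in D}h(\{i\})-h(D)\Big]+\sum_iD_{\mathrm{KL}}(\mu_i\|r_i).
$$

Since $(S,D)$ is independent of $X$, averaging over $Z_t$ gives equation 4. The last sum in equation 4 is nonnegative and vanishes exactly when every $r_i=\mu_i$ almost surely. The weights in equation 5 are the law of $(S,D)$. □

The proof compares $r$ with laws that are already products. It therefore needs no projection lemma, and the minimizer does not have to be known in advance. It also never conditions $r$ on a reveal pattern, so it needs no branch lemma. The mask laws disappear in equation 7 because masks carry no information about $X$.

Equation 6 uses only that the step is a product given $(X,Z_t)$, with its $i$th factor depending on $X$ through $X_i$ alone. Every such step therefore satisfies

$$
\Phi^p_{s,t}=\sum_iI(X_i;Z_s^i\mid Z_t)-I(X;Z_s\mid Z_t).
$$

In this form, the result allows masks that overlap the data alphabet or depend on the token they hide.

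### 3.2 Summing along the Trajectory

Fix a strict schedule $1=\alpha_0>\dots>\alpha_T=0$. Let $P$ be the Markov path law with initial law $P_T$ and transitions $P_{t-1|t}$. Let $Q$ have initial law $Q_T$ and product transitions $R_t$. By the chain rule for relative entropy, $D_{\mathrm{KL}}(P\|Q)$ equals $D_{\mathrm{KL}}(P_T\|Q_T)$ plus the sum of the step errors $\mathcal E(R_t)$. Theorem 1 then gives

$$
D_{\mathrm{KL}}(P\|Q)=D_{\mathrm{KL}}(P_T\|Q_T)+\sum_{t=1}^T\Phi^p_{t-1,t}+\sum_{t=1}^T\sum_{i=1}^Le_{t,i},\tag{8}
$$

where $e_{t,i}\ge0$ is the $i$th marginal term of equation 4 at step $t$. The *canonical sampler* $Q^*$ starts from $P_T$ and uses the product $R_t^*$ of the true conditional marginals at each step. It makes the first and last terms zero, and so minimizes the path error for the given schedule.

## 4 Recovering the Rates for Correlated Pairs

### 4.1 Adding the Defects of Single Steps

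Let $L\ge2$, $m=\lfloor L/2\rfloor$, and $\eta\in(0,1)$. The pair target consists of $m$ independent pairs of bits with law

$$
g_\eta(x,y)=\frac{1-\eta}{2}\mathbf 1\{x=y\}+\frac\eta4,
$$

together with one independent fair bit if $L$ is odd. For a strict schedule, put

$$
\Delta_t=\alpha_{t-1}-\alpha_t,\qquad \rho=\sum_{t=1}^T\Delta_t^2,\qquad \eta_\rho=\eta+(1-\eta)\rho.
$$

Write $\upsilon$ for the uniform law on $\{0,1\}^2$.

**Theorem 2** (Output law for pairs; Anonymous, 2026)**.** *The canonical sampler outputs independent pairs, each with law $(1-\rho)g_\eta+\rho\upsilon=g_{\eta_\rho}$. Any unpaired bit is independent and fair.*

*Proof sketch.* For one pair started from $P_t$, a canonical step produces $P_{t-1}+\Delta_t^2(\upsilon-g_\eta)$. The defect is supported on fully revealed states, which later steps leave unchanged. The defects therefore add up to $\rho(\upsilon-g_\eta)$. The details are in Appendix B.1. □

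### 4.2 Comparing Path and Output Errors

Let $c_\eta>0$ be the mutual information between the two bits of $g_\eta$. Let $d_2(a\|b)$ be the relative entropy between Bernoulli laws with means $a$ and $b$.

**Corollary 3** (Rates for pairs)**.** *For the pair target and every strict schedule,*

$$
D_{\mathrm{KL}}(P\|Q^*)=\sum_{t=1}^T\Phi^p_{t-1,t}=mc_\eta\rho,\qquad D_{\mathrm{KL}}(p\|Q_0^*)=m\,d_2\Big(\frac\eta2\,\Big\|\,\frac{\eta_\rho}2\Big),\tag{9}
$$

*and*

$$
\frac{m(1-\eta)^2\rho^2}{2}\le D_{\mathrm{KL}}(p\|Q_0^*)\le\frac{m(1-\eta)^2\rho^2}{2\eta(2-\eta)}.\tag{10}
$$

*Equal increments, for which $\rho=1/T$, are the unique minimizer of each error. The least path error over all product transitions and strict schedules is $mc_\eta/T$.*

*Proof sketch.* Theorem 1 charges $c_\eta$ for each pair contained in $D$, and Theorem 2 gives the output error. Writing $d_2$ as the integral of its derivative shows that it increases with $\rho$ and gives both bounds. The details are in Appendix B.2. □

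For fixed $\eta$, the optimal path and output errors thus have orders $L/T$ and $L/T^2$. This recovers Corollary 3 of Anonymous (2026), with an upper bound smaller by the factor $2(2-\eta)$. Our upper constant cannot be lowered, since it equals the limit as $T\to\infty$ computed in their Appendix F.3.

## 5 Conclusion

Given the clean sequence, a masked diffusion step is a memoryless channel. The error of its best product approximation is the sum of the informations carried by the individual coordinates minus the information they carry jointly. Under masking, each of these is an entropy of revealed tokens, and their difference is the expected conditional total correlation.

## REFERENCES

Anonymous. Dependence cost of independent updates in masked diffusion. Submission to ICLR 2027, 2026.

Jacob Austin, Daniel D. Johnson, Jonathan Ho, Daniel Tarlow, and Rianne van den Berg. Structured denoising diffusion models in discrete state-spaces. *Advances in Neural Information Processing Systems*, 34, 2021.

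Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

Zhong Han. Sampler drift and learning error in self-distilled masked diffusion language models. arXiv:2611.39463, 2026.

Satoshi Hayakawa, Yuhta Takida, Masaaki Imaizumi, Hiromi Wakaki, and Yuki Mitsufuji. Distillation of discrete diffusion through dimensional correlations. In *NeurIPS Workshop on Machine Learning and Compression*, 2024.

Hugo Lavenant and Giacomo Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

Aaron Lou, Chenlin Meng, and Stefano Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. In *International Conference on Machine Learning*, 2024.

Yury Polyanskiy and Yihong Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

Subham S. Sahoo et al. Simple and effective masked diffusion language models. *Advances in Neural Information Processing Systems*, 37, 2024.

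Cecilia Secchi and Giacomo Zanella. Schedule optimization for tau-leaping in masked discrete diffusion. arXiv:2609.21960, 2026.

Jascha Sohl-Dickstein, Eric Weiss, Niru Maheswaranathan, and Surya Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. In *International Conference on Machine Learning*, 2015.

Flemming Topsøe. An information theoretical identity and a problem involving capacity. *Studia Scientiarum Mathematicarum Hungarica*, 2:291–292, 1967.

Martin J. Wainwright. The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520, 2026a.

Martin J. Wainwright. The information geometry of product-reference discrete diffusion: Interaction growth complexity and optimal scheduling. arXiv:2608.28949, 2026b.

Satosi Watanabe. Information theoretical analysis of multivariate correlation. *IBM Journal of Research and Development*, 4(1):66–82, 1960.

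Jaehoon Yoo, Wonjung Kim, Chanhyuk Lee, and Seunghoon Hong. Infinite mask diffusion for few-step distillation. In *International Conference on Machine Learning*, 2026.

## A Further Related Work

**Information identities.** Equation 3 is also called the golden formula (Polyanskiy & Wu, 2025). With $r_i=\mu_i$, equation 6 is the classical expression for the gap in the inequality $I(X;Y)\le\sum_iI(X_i;Y_i)$ for memoryless channels. Equation 7 is the usual erasure channel calculation (Cover & Thomas, 2006). The quantity $\mathbb E\,D_{\mathrm{KL}}(K_X\|r)$ is one step of the variational training loss, and its separation over tokens is routine (Austin et al., 2021; Sahoo et al., 2024). Our observation is that these facts, with $r$ left arbitrary, give all of Theorem 1 at once.

**Factorization error.** Lou et al. (2024) show that exact coordinate marginals give the best independent update in discrete diffusion. Lavenant & Zanella (2025) obtain the analogue of equation 8 by a short direct argument, which also permits reveal rules that depend on visible values. That argument varies only the token predictors while the reveal rule is shared, so it does not by itself give the infimum in Theorem 1. Yoo et al. (2026) prove a pairwise lower bound for a single mask symbol and introduce continuous masks.

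**Integral representations.** For a single mask symbol, Wainwright (2026a) and Secchi & Zanella (2026) express the error of exact marginal updates as an integral over the reveal probability. Wainwright's description uses the second derivative of the mutual information between the clean sequence and the current state. Wainwright (2026b) develops a related theory for product reference diffusions. These works already connect the error to mutual information and go on to design schedules. Our proof treats one finite step, allows arbitrary mask spaces, and takes no derivatives.

**Correlated pairs.** Anonymous (2026) proves Theorem 2 by finding the law of the reveal times and conditioning on whether they coincide. Hayakawa et al. (2024) use a two-bit example to show that factorized sampling can have total variation error of order $1/T$. Han (2026) shows that, to first order near a product law, a pair interaction is multiplied by the probability that its positions are decoded in different steps. Our proof of Theorem 2 is the standard telescoping comparison of two Markov chains.

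## B Proof Details for Correlated Pairs

### B.1 Propagating the Defect

*Proof of Theorem 2.* The initial law and the canonical kernels factor over the pairs and the possible unpaired bit, so these blocks evolve independently. For the unpaired bit, the canonical kernel is the true kernel and the output is fair. It remains to treat one pair.

Consider the step from $t$ to $t-1$, with $\beta=\Delta_t/(1-\alpha_t)$. If a coordinate of $z$ is visible, it is copied. The true transition is then a product and equals $R_t^*(\cdot\mid z)$. If both coordinates are masked, equation 1 gives

$$
P_{t-1|t}(\cdot\mid z)=\mathbb E_{X\sim g_\eta}\bigotimes_{i=1}^2\big[\beta\delta_{X_i}+(1-\beta)\kappa^i(\cdot\mid z^i)\big],
$$

$$
R_t^*(\cdot\mid z)=\bigotimes_{i=1}^2\big[\beta\,\mathrm{Ber}(1/2)+(1-\beta)\kappa^i(\cdot\mid z^i)\big].
$$

Each bit is fair, so the two expansions differ only in the term where both bits are revealed. Their difference is $R_t^*-P_{t-1|t}=\beta^2(\upsilon-g_\eta)$. Under $P_t$, both coordinates are masked with probability $(1-\alpha_t)^2$. Hence

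$$
P_tR_t^*=P_{t-1}+\Delta_t^2(\upsilon-g_\eta).
$$

Fully revealed states are copied, so $(\upsilon-g_\eta)R_t^*=\upsilon-g_\eta$. Downward induction from $Q_T^*=P_T$ gives

$$
Q_t^*=P_t+\Big(\sum_{j>t}\Delta_j^2\Big)(\upsilon-g_\eta).
$$

For $t<T$, the law $P_t$ charges all four revealed states. Thus $Q_t^*\ll P_t$, and the choice of kernels on $P_t$ null sets has no effect. At $t=0$ we obtain $g_\eta+\rho(\upsilon-g_\eta)$. This equals $g_{\eta_\rho}$ because $1-\eta_\rho=(1-\eta)(1-\rho)$. □

### B.2 Integrating the Binary Divergence

*Proof of Corollary 3.* The blocks remain independent given $X_S$, so total correlation adds over them. A pair contained in $D$ contributes $c_\eta$. Every other block has at most one coordinate in $D$ and contributes zero. At step $t$, each pair lies in $D$ with probability $\Delta_t^2$, so Theorem 1 gives $\Phi^p_{t-1,t}=mc_\eta\Delta_t^2$. By equation 8, the canonical path error is $mc_\eta\rho$, and no product sampler with the same schedule has a smaller one.

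Put $a=\eta/2$ and $b=\eta_\rho/2$. Then $a<b\le1/2$ and $b-a=(1-\eta)\rho/2$. The ratio $g_\eta/g_{\eta_\rho}$ equals $a/b$ on unequal bits and $(1-a)/(1-b)$ on equal bits. Theorem 2 and equation 2 therefore give the output error in equation 9.

As in a standard proof of Pinsker's inequality, differentiation in $b$ and $d_2(a\|a)=0$ give

$$
d_2(a\|b)=\int_a^b\frac{v-a}{v(1-v)}\,dv.
$$

This is strictly increasing in $b$, and hence in $\rho$. On $[a,b]$ we have $a(1-a)\le v(1-v)\le1/4$, so

$$
2(b-a)^2\le d_2(a\|b)\le\frac{(b-a)^2}{2a(1-a)}.
$$

Substituting $a$ and $b$ and multiplying by $m$ proves equation 10.

Finally, the increments sum to one, so $\rho=1/T+\sum_t(\Delta_t-1/T)^2$. Both errors increase strictly with $\rho$, and equal increments are therefore the unique minimizer of each. □
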